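# Nearly Optimal Stochastic Minimization of Pairwise $L^\natural$-convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $L^\natural$-convex functions on $\{1,\dots,N\}^d$ that are sums of convex functions of single coordinates and of differences of two coordinates. All terms are unknown, every pair may interact, and only noisy values of the sum are observed. Given a sub-Gaussian noise parameter $\sigma^2$ and a Lipschitz bound $L$, we show that $(d^2\sigma^2/\epsilon^2+d^3)\log(2/\delta)$ evaluations, times a factor polylogarithmic in $d$, $N$ and $L/\epsilon$, suffice to find an $\epsilon$-optimal point with probability $1-\delta$. Linear functions already require $\Omega(d^2\sigma^2/\epsilon^2)$ evaluations. The bound is therefore optimal up to logarithms when the confidence is fixed and $\epsilon$ is small. We count evaluations only and make no claim about running time. The optimal rate for general $L^\natural$-convex functions is not settled here.

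## 1 Introduction

Many discrete decision problems have a convex objective that can only be measured through noisy simulation. Zhang, Zheng & Lavaei (2021) formulated this task as the stochastic minimization of an $L^\natural$-convex function on $\{1,\dots,N\}^d$. Their bounds are either quadratic in $N$ or exponential in $d$, and they left the design of optimal algorithms open.

Passing to the continuous convex extension cannot, by itself, give the rate $d^2/\epsilon^2$ of linear objectives. Rajaraman & Han (2026) showed that general convex functions need $d^{5/2}/\epsilon^2$ evaluations, because the optimum can be hidden behind $d^2$ unknown interaction coefficients. It is natural to ask whether discrete convexity removes this cost.

We show that it does for the standard family of $L^\natural$-convex functions

$$f(x)=\sum_{0\le j<i\le d}\phi_{ij}(x_i-x_j),\qquad x_0:=0,\tag{1}$$

where each $\phi_{ij}$ is convex. We call these functions *pairwise*. They include all quadratic $L^\natural$-convex functions (Murota, 2003), the objectives of convex dual network flow problems (Ahuja et al., 2003), and Markov random field energies with convex terms (Kolmogorov & Shioura, 2009). For $N=2$ they are the $s$–$t$ cut functions, up to a constant. The family has $\Theta(d^2N)$ parameters, and we assume no sparsity, smoothness, strong convexity or optimality gap.

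Our main result is that, at fixed confidence and high precision, this family costs no more evaluations than linear functions do, up to logarithms. Table 1 compares the bounds. The earlier upper bounds hold for larger classes than (1).

The proof has two main ingredients. The first is a potential of size about $d$ that measures how well the differences $x_i^*-x_j^*$ of a minimizer are known. The second is a dichotomy. Either a gradient measurement increases this potential, or the unknown curvature ties together coordinates whose difference is still uncertain. In the second case we find many tied pairs at once by simulating a diffusion on the unknown interaction graph, without learning its edges.

Table 1: Evaluations at fixed confidence, with $\sigma$ and $L$ constant and $\epsilon$ small. Logarithms are omitted. The second and third rows are for responses with bounded second moment.

| Function class | Bound | Reference |
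|---|---|---|
| $L^\natural$-convex | $O(d^3N^2/\epsilon^2)$ | Zhang et al. (2021) |
| Convex | $O(d^{2+1/\sqrt2}/\epsilon^2)$ | Obozov et al. (2027) |
| Convex | $\Omega(d^{5/2}/\epsilon^2)$ | Rajaraman & Han (2026) |
| **Pairwise $L^\natural$-convex** | $\Theta(d^2/\epsilon^2)$ | Theorems 1 and 2 |

### 1.1 Notation

Let $[N]=\{1,\dots,N\}$ and $V=\{0,\dots,d\}$. Every $x\in\mathbb R^d$ is given the extra coordinate $x_0=0$, and $x_{ij}:=x_i-x_j$. A *matching* is a set of disjoint pairs of indices. Total variation distance and relative entropy are written $\mathrm{TV}$ and $\mathrm{KL}$. The letter $C$ denotes absolute constants.

## 2 Problem Formulation

We minimize $f(x)=\mathbb E[F(x,\xi_x)]$ over $[N]^d$, where $N\ge2$, and write $f^*$ for the minimum. Each evaluation of $F$ uses fresh randomness.

**Assumption 1.** The function $f$ has the form (1), with unknown convex functions $\phi_{ij}$.

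**Assumption 2.** For every $x$, the noise $F(x,\xi_x)-f(x)$ is sub-Gaussian with a known parameter $\sigma^2$.

**Assumption 3.** A number $L$ is known such that $|f(x)-f(y)|\le L$ whenever $\|x-y\|_\infty\le1$.

A *model* is an objective together with its noise distributions. An algorithm is $(\epsilon,\delta)$-PAC if its output $\hat x$ satisfies $\mathbb P[f(\hat x)-f^*\ge\epsilon]\le\delta$ in every model obeying Assumptions 1–3.

**Definition 1.** The complexity $T(\epsilon,\delta)$ is the infimum, over $(\epsilon,\delta)$-PAC algorithms, of the worst-case expected number of evaluations.

## 3 Localization of the Minimizer

In Sections 3–4 and their proofs, we rescale values so that $\epsilon=21$ and enlarge $\sigma$ so that $\sigma\ge1$. Theorem 1 and Corollary 1 are stated in the original units. Put

$$\Gamma=\Gamma_0\,dN(1+L),\qquad \ell=\lceil\log\Gamma\rceil,\qquad p=\ell^2,\qquad s=\ell^{-C_*}.$$

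We write $a\lesssim b$ if $a\le\ell^Cb$, where $C$ **does not depend on $C_*$**. The absolute constant $C_*$ is chosen large at the end, and then $\Gamma_0$ is chosen large.

A quantity is *negligible* if it is $\exp(-\Omega(\ell^2))$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Negligible quantities stay negligible after multiplication by a fixed power of $\Gamma$. The random variables below have second moments bounded by such powers, so exceptional events change their expectations negligibly.

### 3.1 Reduction to a continuous Bayesian problem

Interpolate each $\phi_{ij}$ linearly between integers, and continue it linearly beyond the range used in (1). Formula (1) then defines a convex function $\tilde f$ on $\mathbb R^d$, which is the Lovász extension on the box $[1,N]^d$.

**Lemma 1.** *The measures $\phi_{ij}''$ have total mass at most $\Gamma^2$, and $\tilde f$ is $\Gamma^3$-Lipschitz for $\|\cdot\|_\infty$. For any $x\in[1,N]^d$, one can obtain $\tilde f(x)$ plus centered noise of sub-Gaussian parameter $1$ from $O(\sigma^2+\min\{d,1+L^2\})$ evaluations. This remains true if each evaluation is first rounded, randomly and without bias, to a multiple of $\sigma$.*

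We call such an estimate a *probe*, and we always apply the rounding.

Following Bubeck et al. (2015), we first design an algorithm for a known, finitely supported prior on models, and then apply a minimax theorem. Let $\nu$ be a power of two in $(\Gamma^{-20}/2,\Gamma^{-20}]$. For each model, fix a minimizer and let $z$ be its projection onto $[1+\nu,N-\nu]^d$. Define

$$m=\mathbb Ez,\qquad w=z-m,\qquad \mathrm{gap}=\tilde f(m)-f^*.$$

The prior is *unresolved* if $\mathbb P[\mathrm{gap}>1]\ge0.1$. An *experiment* is a randomized adaptive procedure with a fixed number of probes. A prime marks a quantity computed from the posterior after an experiment. In particular, $\mathbb E'$ is the posterior expectation. The vector $w$ always refers to the old mean $m$.

### 3.2 The potential function

For three independent copies $z^1,z^2,z^3$ of $z$, let

$$D_{ij}=\mathbb E\max_{a\le3}z^a_{ij}-\mathbb Ez_{ij},\qquad r_{ij}=D_{ij}+D_{ji}.$$

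Both $D$ and $r$ satisfy the triangle inequality. Since $r_{ij}$ is the expected range of the three copies,

$$\mathbb E|w_{ij}|\le r_{ij}\le3\,\mathbb E|w_{ij}|,\qquad r'_{ij}\le3\,\mathbb E'|w_{ij}|.\tag{2}$$

A *scale* is a power of two $\rho\in[\nu,\Gamma^2]$. There are $O(\ell)$ scales. For each scale, define

$$\psi^\rho_{ij}=\log(1+D_{ij}/\rho)+\log(1+D_{ji}/\rho),\qquad Z_i^\rho=\sum_{j\in V}e^{-p\psi_{ij}^\rho},\qquad \pi^\rho_{ij}=e^{-p\psi_{ij}^\rho}/Z_i^\rho .$$

The distribution $\pi_i^\rho$ is a soft neighborhood of $i$. It is concentrated on coordinates whose offset from $i$ at the minimizer is known to accuracy $\rho$. We say that $i$ and $j$ are *$\rho$-separated* if $\mathrm{TV}(\pi_i^\rho,\pi_j^\rho)\ge1/2$.

The potential and the *gain* of an experiment are

$$\Phi=\sum_\rho\sum_{i\in V}\log Z_i^\rho,\qquad \mathcal G=\mathbb E\Phi'-\Phi .$$

Since $1\le Z_i^\rho\le d+1$, we have $0\le\Phi\lesssim d$. For exploration we use the matrix $\Omega$ defined by

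$$x^\top\Omega x=\sum_\rho\sum_{i,j\in V}\pi^\rho_{ij}\,x_{ij}^2/\rho^2 .$$

**Lemma 2.** *The following hold for every scale $\rho$.*

1. *If $r_{ij}>\rho$, then $\pi_{ij}^\rho$ is negligible. If $r_{ij}>2\rho$, then $i,j$ are $\rho$-separated.*
2. *We have $\pi^\rho_{iv}\le e^{2pr_{ij}/\rho}\pi^\rho_{jv}$ for all $v$, and $\mathrm{TV}(\pi_i^\rho,\pi_j^\rho)\le2pr_{ij}/\rho$.*
3. *The matrix $\Omega$ is positive definite. If $X\sim\mathcal N(0,\Omega^{-1})$, then $X_{ij}$ has standard deviation at most $16p(r_{ij}+\nu)$.*

The next lemma shows that the potential increases when the posterior moves, and also when separated coordinates become close.

**Lemma 3.** *Every experiment has $\mathcal G\ge0$. For every scale $\rho$, the following hold up to negligible additive terms.*

1. *For $u(t)=t$ and for $u(t)=|t|$,*
$$\sum_{i,j}\pi_{ij}^\rho\,\mathbb E\big|\mathbb E'u(w_{ij})-\mathbb Eu(w_{ij})\big|\le C\rho\sqrt{d\,\mathcal G}.$$
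2. *$\sum_{i,j}\pi_{ij}^\rho\,\mathbb E(r'_{ij}-8\rho)_+\le C\rho\,\mathcal G$.*
3. *If $\mathcal M$ is a matching of $\rho$-separated pairs determined by the outcome of the experiment, then*
$$\mathbb E|\mathcal M|\le16\,\mathcal G+\frac{8p}{\rho}\,\mathbb E\sum_{(i,j)\in\mathcal M}r'_{ij}.$$

## 4 Algorithm and Complexity Analysis

An experiment with $n$ probes is *efficient* if $n\lesssim d^2$ and $\mathcal G\gtrsim s^2n/d$. Because $\Phi\lesssim d$, efficient experiments can consume only about $d^2$ probes in total. We show that every unresolved prior admits one.

### 4.1 The gradient experiment

We first measure a gradient of $\tilde f$, smoothed on each pair at a radius much smaller than $r_{ij}$. If this gradient is correlated with $w$, the measurement is efficient. Otherwise there must be substantial curvature near $m$, and it lies on pairs where $|w_{ij}|$ is unusually small.

**Lemma 4.** *Suppose that the prior is unresolved. Then either an efficient experiment exists, or there are a number $\lambda\in[\Gamma^{-5},\Gamma^2]$ and a preliminary experiment with $\lesssim1$ probes that has the following outcome. It produces known disjoint sets $P,Q\subseteq V$ and determines an unknown nonnegative matrix $A\in\mathbb R^{P\times Q}$ such that:*

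- *(A1) $\sum A_{ij}\le1$ w.o.p., and $\mathbb E\sum A_{ij}\gtrsim1$.*
- *(A2) $r_{ij}\ge\lambda\ell^{-5}$ for all $i\in P$ and $j\in Q$.*
- *(A3) $\mathbb E\sum A_{ij}|w_{ij}|\lesssim s\lambda$.*
- *(A4) For any $u\in\{0,\pm1\}^P$ and $v\in\{0,\pm1\}^Q$, four probes give $u^\top Av$ plus centered noise of sub-Gaussian parameter $4$.*

### 4.2 The curvature experiments

If $A$ is dense, its entries are too small to estimate within the budget. The next lemma finds pairs that are tied together indirectly, using only matrix–vector products.

A *$\zeta$-accurate product* with a matrix $G$ maps $x$ to $Gx+e$. For each vector $a$ fixed before the call, the error must satisfy $|\langle a,e\rangle|\le\zeta\|a\|_2\|x\|_\infty$ w.o.p.

**Lemma 5.** *Let $G$ be an unknown symmetric nonnegative matrix with row sums at most $1$, indexed by a set $J$ with $|J|\le n\le\Gamma^2$. Let $1\lesssim\theta\le1$. There are $\Lambda\lesssim1$, $\zeta\gtrsim1$ and a procedure that makes $\lesssim1$ calls to a $\zeta$-accurate product and returns a graph $\mathcal C$ on $J$, containing all loops, such that w.o.p.:*

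1. *Every matching $\mathcal M\subseteq\mathcal C$ and every $y\in\mathbb R^J$ satisfy $\sum_{(i,j)\in\mathcal M}|y_i-y_j|\le\Lambda\sum_{i,j}G_{ij}|y_i-y_j|$.*
2. *If $\sum_{i,j}G_{ij}\ge\theta n$, then the ordered pairs in $\mathcal C$ have total $G$-weight at least $n/\Lambda$.*

We apply Lemma 5 when the rows of $A$ are spread over many soft neighborhoods. When they are concentrated, we group the columns by neighborhood and estimate the grouped entries directly. Either way, about $q^2$ probes give a gain of about $q$, for some $q\lesssim d$, unless a single measurement of the column sums is already efficient.

**Lemma 6.** *If (A1)–(A4) hold and $C_*$ is large enough, then an efficient experiment exists.*

### 4.3 The main result

---

**Algorithm 1** Localization under a known prior

**Input:** A finitely supported prior and a probe budget $n^*$.

1. **While** the current posterior is unresolved and fewer than $n^*$ probes have been used, run an efficient experiment for it and update the posterior.
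2. Draw $U$ uniformly from $[0,1)$.
3. **Return** $\lfloor m+U\mathbf 1\rfloor$, where $m$ is the current posterior mean of $z$.

---

The minimax theorem removes the need for a prior, and repetition raises the confidence.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. For all $\epsilon>0$ and $\delta\in(0,1)$, there is an $(\epsilon,\delta)$-PAC algorithm that always uses at most*

$$O\left[\left(\frac{d^2\sigma^2}{\epsilon^2}+d^2\min\Big\{d,\,1+\frac{L^2}{\epsilon^2}\Big\}\right)\log^C\!\Big(2dN\big(1+\tfrac L\epsilon\big)\Big)\log\frac2\delta\right]$$

*evaluations.*

The theorem also gives a result for continuous problems.

**Corollary 1.** *Let $f$ have the form (1) on $[0,1]^d$. Suppose that it is $K$-Lipschitz for $\|\cdot\|_\infty$ with $K$ known, and that Assumption 2 holds. Then an $\epsilon$-optimal point can be found with probability $1-\delta$ from*

$$O\big[d^2(1+\sigma^2/\epsilon^2)\log^C(3d(1+K/\epsilon))\log(2/\delta)\big]$$

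*evaluations.*

## 5 Lower Bound

The following bound is the usual one for linear objectives (Dani et al., 2008; Shamir, 2013; Ito, 2019). We include a proof in the present model for completeness.

**Theorem 2.** *If $\delta\le0.1$ and $\epsilon\le L(N-1)/8$, then $T(\epsilon,\delta)\ge d^2\sigma^2/(720\,\epsilon^2)$.*

Under these conditions and for fixed $\delta$, Theorems 1 and 2 match up to polylogarithmic factors in two regimes: when $\epsilon\le\sigma/\sqrt d$, and when $\max\{L,\epsilon\}=O(\sigma)$.

## 6 Conclusions

At fixed confidence and high precision, unknown convex interactions between coordinate differences increase the cost of stochastic minimization by only a polylogarithmic factor.

We have not proved the same rate for all $L^\natural$-convex functions. Lemma 4 uses the pairwise form, both for its growth inequality and for the exact bilinear measurements in (A4). We also do not determine the optimal dependence on $\delta$, and the minimax step gives no bound on running time.

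## A Literature Review

The model and the PAC criterion are those of Zhang et al. (2020, 2021), who developed subgradient, cutting-plane and dimension reduction methods. For bounded submodular functions, Ito (2019) proved bounds of order $d^3/\epsilon^2$ and $d^2/\epsilon^2$ from above and below.

For continuous convex functions, second-order methods give a cubic dependence on $d$ (Lattimore & György, 2023; Fokkema et al., 2024). Obozov et al. (2027) lowered the exponent to $2+1/\sqrt2$. They also extended the lower bound of Rajaraman & Han (2026) to every convex body, including the cube. Their upper bound, applied to the Lovász extension, is the best published one that we know for the class (1).

Several ideas in the proof have earlier sources. Charging measurements to a bounded function of the posterior comes from Russo & Van Roy (2016) and Bubeck et al. (2015). Logarithms of ball sizes across scales appear in metric embedding (Krauthgamer et al., 2005). Lemma 5 draws on the noisy power method (Hardt & Price, 2014) and on the heat-kernel partitioning of Orecchia et al. (2012), which also suppresses vertices where a diffusion is localized. The random partition in Lemma 6 is that of Kleinberg & Tardos (2002).

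## B Proofs in Section 3

### B.1 Proof of Lemma 1

For $i,j\ge1$, each atom of $\phi_{ij}''$ equals $f(x+e_i)+f(x+e_j)-f(x)-f(x+e_i+e_j)$ for some $x$. Each atom of $\phi_{i0}''$ is at most some second difference $f(x+e_i)+f(x-e_i)-2f(x)$. Thus every atom is at most $2L$, and there are at most $2N(d+1)^2$ atoms. Inside the box, $\|\nabla\tilde f\|_1\le dL$. Elsewhere the gradient changes by at most twice the total mass. This proves the first two claims.

For $U$ uniform on $[0,1)$, the variable $\lfloor x_i+U\rfloor-\lfloor x_j+U\rfloor$ has mean $x_{ij}$ and takes only the integer values adjacent to $x_{ij}$. Hence

$$\tilde f(x)=\mathbb E f(\lfloor x+U\mathbf 1\rfloor)=\sum_{a=0}^d\omega_af(y^a),\tag{3}$$

with known weights $\omega_a$ and known vertices $y^a$ of one unit cube.

Rounding raises the noise parameter to at most $2\sigma^2$. Evaluating each $y^a$ exactly $\lceil n\omega_a\rceil$ times gives parameter $2\sigma^2/n$ with at most $n+d+1$ evaluations. Alternatively, drawing $n$ independent vertices from $\omega$ gives parameter $(2\sigma^2+L^2)/n$. Use the cheaper method. ∎

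### B.2 Proof of Lemma 2

If $r_{ij}>\rho$, then $\psi_{ij}^\rho>\log2$, and so $\pi^\rho_{ij}\le2^{-p}$. If $r_{ij}>2\rho$, the balls of radius $\rho$ around $i$ and $j$ are disjoint. This proves part 1.

The triangle inequality for $D$ gives $|\psi^\rho_{iv}-\psi^\rho_{jv}|\le r_{ij}/\rho$, which implies part 2.

For part 3, fix $i\ne j$ and take the smallest scale $\rho\ge4pr_{ij}$. Then $\rho\le8p(r_{ij}+\nu)$, and part 2 gives

$$x^\top\Omega x\ge\rho^{-2}\sum_v\min\{\pi_{iv}^\rho,\pi_{jv}^\rho\}(x_{iv}^2+x_{jv}^2)\ge\frac{x_{ij}^2}{4\rho^2}.$$

Thus $\Omega\succ0$ and $\operatorname{Var}X_{ij}\le4\rho^2$. ∎

### B.3 Proof of Lemma 3

**Step 1: one pair.** Fix $i,j,\rho$, and put $\gamma=\psi_{ij}^\rho-\mathbb E(\psi_{ij}^\rho)'$ and $b=\rho+r_{ij}$. Let $H(t)=\mathbb P[z_{ij}>t]$ and $\varphi(h)=2h-3h^2+h^3$. Then

$$D_{ij}=\int\varphi(H),\qquad D_{ji}=\int\varphi(1-H),\qquad r_{ij}=3\int H(1-H).$$

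The function $\varphi$ is concave on $[0,1]$, and $\mathbb EH'=H$. Therefore the ratios

$$Y_+=\frac{\rho+D'_{ij}}{\rho+D_{ij}},\qquad Y_-=\frac{\rho+D'_{ji}}{\rho+D_{ji}}$$

have means at most $1$. Moreover, $\gamma=-\mathbb E\log Y_+-\mathbb E\log Y_-\ge\sum_\pm(1-\mathbb EY_\pm)\ge0$.

The inequality $(\sqrt y-1)^2\le y-1-\log y$ gives $\mathbb E(\sqrt{Y_\pm}-1)^2\le\gamma$. By Cauchy–Schwarz and $(y-2)_+\le2(\sqrt y-1)^2$,

$$\mathbb E|Y_\pm-1|\le2\sqrt\gamma,\qquad \mathbb E(r_{ij}'-4b)_+\le4b\gamma.\tag{4}$$

Also,

$$I:=\int\operatorname{Var}H'=\tfrac13(r_{ij}-\mathbb Er'_{ij})\le b\min\{\gamma,1\}.$$

Let $c$ be a prior median of $z_{ij}$. Put $v=H$ to the right of $c$ and $v=1-H$ to its left. Define $v'$ from $H'$ using the same $c$. Then $|c-m_{ij}|\le\int v\le r_{ij}$. Let $a_+$ and $a_-$ be the integrals of $v'-v$ to the right and left of $c$.

The linear parts of $\varphi(v)$ and $\varphi(1-v)$ are $2v$ and $v$. Consequently,

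$$D'_{ij}-D_{ij}=2a_++a_-+e_1,\qquad D'_{ji}-D_{ji}=a_++2a_-+e_2,$$

where $|e_1|,|e_2|\le C\int(v+|v'-v|)|v'-v|$. These errors have expectation at most $C(\sqrt{bI}+I)\le Cb\sqrt\gamma$. Solving the two equations and using (4), we obtain $\mathbb E|a_\pm|\le Cb\sqrt\gamma$.

Now $\mathbb E'w_{ij}=a_+-a_-$. The quantity $\mathbb E'|w_{ij}|-\mathbb E|w_{ij}|$ differs from $a_++a_-$ by at most twice the integral of $|H'-H|$ between $c$ and $m_{ij}$. That integral has expectation at most $\sqrt{bI}$. Hence, for both choices of $u$,

$$\mathbb E|\mathbb E'u(w_{ij})-\mathbb Eu(w_{ij})|\le Cb\sqrt\gamma.\tag{5}$$

**Step 2: summation.** Write $\gamma_{ij}^\rho$ for the quantity in Step 1. Expanding the relative entropy gives the identity

$$\mathcal G=\sum_{\rho,i}\mathbb E\,\mathrm{KL}\big(\pi_i^\rho\,\|\,(\pi_i^\rho)'\big)+p\sum_{\rho,i,j}\pi_{ij}^\rho\gamma_{ij}^\rho .\tag{6}$$

All terms are nonnegative. In parts 1 and 2, pairs with $r_{ij}>\rho$ contribute negligibly, and the other pairs have $b\le2\rho$. Part 1 follows from (5), (6) and Cauchy–Schwarz. Part 2 follows from (4) and (6).

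For part 3, let $i,j$ be $\rho$-separated with $r'_{ij}\le\rho/(8p)$. By Lemma 2, their new neighborhoods are within $1/4$ in total variation. So the two neighborhoods have moved by at least $1/4$ in total. By Pinsker's inequality, their two relative entropies in (6) sum to at least $1/16$. The number of remaining pairs of $\mathcal M$ is at most $(8p/\rho)\sum_{\mathcal M}r'_{ij}$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 4

Put $k=\ell^2$ and $\kappa=\ell^{-2}$. Write $e=ij$ for a pair, and let $\mu_e$ be the second derivative of $y\mapsto\phi_e(m_e+y)$. Define

$$S_e(u)=\phi_e(m_e+u)+\phi_e(m_e-u)-2\phi_e(m_e)=\int(|u|-|y|)_+\,d\mu_e(y).$$

**Step 1: choosing a radius.** Draw $h^1,\dots,h^k$ independently from $\mathcal N(0,\Omega^{-1})$. By Lemma 2, a draw $h$ from this distribution satisfies w.o.p.

$$|h_e|\le\ell^4(r_e+\nu)\quad\text{for all }e.\tag{7}$$

We abandon the experiment if any draw violates (7).

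By (2) and the definition of $z$, the distance from $m_i$ to $\{1,N\}$ is at least $\max\{\nu,\mathbb E|w_i|/2\}\ge(r_{i0}+\nu)/7$. Thus, for large $C_*$, a perturbation of size $3s\ell^4(r_{i0}+\nu)$ uses at most half of this distance.

For $\tau\in[s,2s]$, put

$$S(\tau)=\sum_{a\le k}\big[\tilde f(m+\tau h^a)+\tilde f(m-\tau h^a)-2\tilde f(m)\big]=\sum_{a,e}S_e(\tau h_e^a),$$

$$R(\tau)=\max_{a,\pm}\tilde f(m\pm\tau h^a)-\tilde f(m).$$

Then $0\le S(\tau)\le\Gamma^2$ and $0\le R(\tau)\le S(\tau)+\mathrm{gap}$.

Estimate both quantities to within $\kappa^2$ on a grid in $[s,2s]$ of spacing $4\kappa s$. This succeeds w.o.p. with $\lesssim1$ probes. The numbers $\hat S+2\kappa^2$ lie in $[\kappa^2,2\Gamma^2]$, so they cannot double at every one of the $\lfloor\ell^2/4\rfloor$ steps. Choose a step $\tau_-<\tau_+$ at which they do not double, and let $\tau$ be its midpoint. If there is no such step, abandon the experiment.

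Write $S_\pm=S(\tau_\pm)$ and $R_+=R(\tau_+)$, and set $W=\max\{1,2+\hat S_++\hat R_+\}$. Then w.o.p.

$$S_+\le2S_-+5\kappa^2,\qquad S_++R_+\le W\le3+2S_++\mathrm{gap}.\tag{8}$$

**Step 2: the gradient experiment.** After Step 1, draw $a$ uniformly from $[k]$, $t$ uniformly from $[-\tau,\tau]$, and $X\sim\mathcal N(0,\Omega^{-1})$. Put

$$\beta=\frac{\kappa s}{2\ell},\qquad Y=m+th^a+\beta X.$$

Probe $Y$ and $m$, and let $B$ be the difference of the readings divided by $W$.

We claim that $|B|\le\ell$ w.o.p. For any fixed linear functional, the largest of its absolute values on $h^1,\dots,h^k$ is w.o.p. at least half its standard deviation. Its absolute value on $\beta X$ is therefore w.o.p. at most $\kappa s$ times that maximum. We apply this to each $x\mapsto x_e$, and to $x\mapsto\langle g_0,x\rangle$, where $g_0$ is the subgradient at $m$ formed from the right derivatives of the $\phi_e$.

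With $\bar h_e=\max_a|h_e^a|$, we get $|Y_e-m_e|\le\tau_+\bar h_e$ and $|\langle g_0,Y-m\rangle|\le R_+$. Furthermore,

$$0\le\tilde f(Y)-\tilde f(m)-\langle g_0,Y-m\rangle\le\sum_eS_e(\tau_+\bar h_e)\le S_+.$$

So $|\tilde f(Y)-\tilde f(m)|\le W$, which proves the claim.

Let $g$ be the mean of $\nabla\tilde f(Y)$ given the model and Step 1. Gaussian integration by parts gives, up to a negligible error,

$$\beta\,\mathbb E[\langle g,w\rangle/W]=\mathbb E[B\langle\Omega X,w\rangle]=\sum_{\rho,i,j}\frac{\pi_{ij}^\rho}{\rho^2}\,\mathbb E[BX_{ij}\,\mathbb E'w_{ij}].$$

By (7), the claim, and part 1 of Lemmas 2 and 3, the right side has absolute value $\lesssim\sqrt{d\mathcal G}$, again up to a negligible error. If $|\mathbb E[\langle g,w\rangle/W]|\ge0.01$, then $\mathcal G\gtrsim s^2/d$ and this experiment is efficient. We may therefore assume

$$|\mathbb E[\langle g,w\rangle/W]|<0.01.\tag{9}$$

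**Step 3: growth away from $m$.** Given Step 1, the variable $Y_e-m_e$ has a continuous symmetric law. Put

$$p_e(y)=\mathbb P[Y_e-m_e>|y|\mid\text{Step 1}]\le\tfrac12,\qquad c_e=\int p_e\,d\mu_e.$$

Up to an affine function, $\phi_e(m_e+u)$ is the $\mu_e$-integral of the hinges $(u-y)_+$ for $y\ge0$ and $(y-u)_+$ for $y<0$. For $y\ge0$ and $0\le\omega\le1/2$, every real $u$ satisfies

$$(u-y)_+-\omega u\ge\omega(|u|-2y).$$

Applying this inequality and its mirror image with $\omega=p_e(y)$ gives

$$\tilde f(z)-\tilde f(m)-\langle g,w\rangle\ge\sum_ec_e|w_e|-\sum_e\int2|y|p_e(y)\,d\mu_e(y).$$

With overwhelming probability over Step 1, $p_e(y)$ is negligible for $|y|>(\tau+\kappa s)\bar h_e$. For all other $y$,

$$2|y|p_e(y)\le2s\bar h_e\le(2/\kappa)(\tau_+\bar h_e-|y|).$$

The last sum is thus at most $2S_+/\kappa$ plus a negligible term. Since $\tilde f(z)\le f^*+\Gamma^{-17}$, division by $W$ and (9) give

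$$\mathbb E\frac{\mathrm{gap}+\sum_ec_e|w_e|}{W}\le\frac2\kappa\,\mathbb E\frac{S_+}{W}+0.011.\tag{10}$$

When $\mathrm{gap}>1$, (8) gives $W\le2S_++4\,\mathrm{gap}$. Since the prior is unresolved, (10) implies $0.099\le(2+8/\kappa)\mathbb E[S_+/W]+0.044$. Combining this with (8) and (10), we conclude that

$$\mathbb E[S_-/W]\ge\kappa/500,\qquad \mathbb E\Big[\sum_ec_e|w_e|/W\Big]\le3/\kappa.\tag{11}$$

**Step 4: the matrix.** Fix a power of two $\lambda\in[\Gamma^{-5},3\ell^4N]$, and put $\alpha=\kappa s\lambda/10$. Run Step 1 and choose $h$ uniformly among $h^1,\dots,h^k$. With $o$ uniform on $[0,4\lambda)$, define

$$P=\{i\in V:(h_i-o)\bmod4\lambda\in[0,\lambda)\},\qquad Q=\{i\in V:(h_i-o)\bmod4\lambda\in[2\lambda,3\lambda)\}.$$

If Step 1 was abandoned, take both sets empty. Every pair between $P$ and $Q$ has $|h_e|>\lambda$, so (7) gives (A2).

Let $\bar m$ be the projection of $m$ onto $[1+2\alpha,N-2\alpha]^d$. Draw $t$ uniformly subject to $|t|\le\tau-\kappa s$, and put $b=\bar m+th$. Each coordinate of $b$ is at least $\alpha$ from the boundary. For $e$ between $P$ and $Q$, define

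$$A_e=\frac{\phi_e(b_e+\alpha)+\phi_e(b_e-\alpha)-2\phi_e(b_e)}W=\frac1W\int(\alpha-|y-b_e+m_e|)_+\,d\mu_e(y).$$

For $\xi\in\{0,\pm1\}^V$, let $x(\xi)_i=b_i+\frac\alpha2(\xi_i-\xi_0)$. This point lies in the box. Extending $u$ and $v$ by zero, we have

$$\tilde f(x(u-v))+\tilde f(x(v-u))-\tilde f(x(u+v))-\tilde f(x(-u-v))=W\,u^\top Av.$$

Indeed, every term of (1) that is not between $P$ and $Q$ cancels. This proves (A4).

Since $|\bar m_e-m_e|\le4\alpha$, the integrand defining $A_e$ vanishes unless $|y|\le(\tau-\kappa s/2)|h_e|$. On that interval, $\alpha\le\tau_+|h_e|-|y|$. Also $p_e(y)\ge\kappa/(16k)$ there: it suffices that Step 2 chooses the direction $h$, that $t$ lies in the appropriate end segment of length $\kappa s/2$, and that $X_e>0$. Hence

$$WA_e\le S_e(\tau_+h_e),\qquad WA_e\le2ks\lambda\,c_e.$$

The first inequality gives $\sum A_e\le1$ w.o.p. The second, with (11), gives (A3).

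Finally, suppose that $1.25\lambda\le|h_e|<2.5\lambda$. Then $e$ lies between $P$ and $Q$ with probability at least $1/16$. For $|y|\le\tau_-|h_e|$, the integrand has integral $\alpha^2/|h_e|$ over the allowed values of $t$. Thus

$$\mathbb E_t[WA_e]\ge\frac{\alpha^2}{4s|h_e|}\,\mu_e\{|y|\le\tau_-|h_e|\}\ge\frac{\kappa^2}{5000}S_e(\tau_-h_e).$$

The $O(\ell)$ choices of $\lambda$ cover all pairs with $|h_e|\ge2.5\Gamma^{-5}$. By Lemma 1, the remaining pairs contribute at most $\Gamma^{-2}$ to $S_-$. By (11), some deterministic $\lambda$ therefore has $\mathbb E\sum A_e\gtrsim1$. ∎

### C.2 Proof of Lemma 5

Set

$$\theta_1=\frac\theta8,\qquad \omega=\frac{\theta_1}{2240},\qquad t=\Big\lceil\frac{\log(32n)}{2\omega}\Big\rceil,\qquad \theta_2=\frac\theta{16t},\qquad \zeta=\frac{\omega}{t\ell^3}.$$

All estimates below hold simultaneously w.o.p.

**Step 1: removing light rows.** Estimate the row sums of $G$ restricted to the current index set, to within $\zeta$. If at least $\theta_2n$ estimates are below $2\theta_1$, delete those indices and repeat. This ends within $1+1/\theta_2$ rounds. Call the remaining set $J_0$.

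All but $\theta_2n$ indices of $J_0$ have row sum at least $\theta_1$ within $J_0$. The total weight deleted is at most $6\theta_1n$. Under the hypothesis of part 2, we thus have $|J_0|\ge\theta n/4$.

Let $\hat g$ be the final estimates plus $\zeta$, and define on $J_0$

$$M=I-\tfrac18(\operatorname{diag}\hat g-G).$$

This matrix is symmetric and nonnegative. Its row sums lie in $[1-\zeta,1]$, and its spectrum lies in $[1/2,1]$.

**Step 2: simulating the diffusion.** For nonempty $U\subseteq J_0$, let $M_U$ be the principal submatrix, and put

$$b_a=\max_{i\in U}\|M_U^ae_i\|_2,\qquad v_i=M_U^te_i,\qquad b=b_t.$$

By Jensen's inequality for the spectral measure of each $e_i$, the sequence $b_a^{1/a}$ is nondecreasing. Therefore $b_ab_c\le b_{a+c}$. Also $b_{a-1}\le2b_a$.

Start from a standard Gaussian vector $x^0$ and apply $M_U$ repeatedly, using the approximate products. We claim that $\|x^a\|_\infty\le2\ell b_a$ for $a\le t$. We have $\|M_U^ax^0\|_\infty\le\ell b_a$, and by induction

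$$\|x^a-M_U^ax^0\|_\infty\le\zeta\sum_{c<a}b_{a-1-c}\|x^c\|_\infty\le4\zeta t\ell\,b_a.$$

This proves the claim. Averaging $x_i^tx_j^t$ over $\lceil\ell^3/\omega^2\rceil$ independent runs now estimates every $\langle v_i,v_j\rangle$ to within $\omega b^2$. The error is relative to $b^2$, even when $b$ is very small.

**Step 3: the procedure.** Begin with $U=J_0$. Perform the following $t$ times, stopping if $U$ becomes empty.

- Compute the estimates of Step 2, and let $\hat b^2$ be the largest diagonal estimate.
- Add to $\mathcal C$ all pairs whose estimate is at least $0.9\hat b^2$.
- Delete from $U$ all indices whose diagonal estimate is at least $(1-4\omega)\hat b^2$.

Every added pair has $\langle v_i,v_j\rangle\ge0.8b^2$, and every pair with inner product at least $0.95b^2$ is added. Deleted indices have $\|v_i\|^2\ge(1-6\omega)b^2$, and surviving indices have $\|v_i\|^2\le(1-2\omega)b^2$. Deleting indices can only decrease the entries of $M_U^t$. Hence $b^2$ is multiplied by at most $1-2\omega$ in each round.

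**Step 4: proof of part 1.** Fix a round and a partition $U=S\cup\bar S$. Cauchy–Schwarz applied to $\int_y^x tu^{t-1}du$ gives

$$(x^t-y^t)^2\le t(x-y)(x^{2t-1}-y^{2t-1})\qquad(x,y\ge0).$$

Let $\Pi$ be the coordinate projection onto $S$. For symmetric $B_1,B_2$, the Frobenius inner product of the commutators $[\Pi,B_1]$ and $[\Pi,B_2]$ is $2\sum_{S\times\bar S}(B_1)_{ij}(B_2)_{ij}$. Expanding these commutators in an eigenbasis of $M_U$, we obtain

$$\sum_{S\times\bar S}(M_U^t)_{ij}^2\le t\sum_{S\times\bar S}M_{ij}(M_U^{2t-1})_{ij}\le\frac{tb^2}4\sum_{S\times\bar S}G_{ij}.\tag{12}$$

The last step uses $(M_U^{2t-1})_{ij}\le b_tb_{t-1}\le2b^2$.

If an added pair has $i\in S$ and $j\in\bar S$, then $0.8b^2\le b(\|v_i|_{\bar S}\|+\|v_j|_S\|)$. Thus $\|v_i|_{\bar S}\|^2+\|v_j|_S\|^2\ge0.32b^2$. By (12), a matching contains at most $2t\sum_{S\times\bar S}G_{ij}$ such pairs. Summing over rounds and integrating over the level sets of $y$ proves part 1 for any $\Lambda\ge2t^2$.

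**Step 5: proof of part 2.** Call $U$ *large* if $|J_0\setminus U|\le\theta n/(8t)$. A large set has $|U|\ge\theta n/8$ and

$$\mathbf 1_U^\top(I-M)\mathbf 1_U\le\tfrac18|J_0\setminus U|+\zeta|U|\le|U|/t.$$

It follows that $b^2\ge\operatorname{tr}(M_U^{2t})/n\ge1/(16n)$. After $t$ rounds, either $U$ is empty or $b^2\le1/(32n)$. Therefore the rounds that begin with a large set delete more than $\theta n/(8t)$ indices in total.

For any such index $i$, Jensen's inequality gives

$$\sum_{j\in U}M_{ij}\langle v_i,v_j\rangle=(M_U^{2t+1})_{ii}\ge\|v_i\|^{2+1/t}\ge(1-7\omega)b^2.$$

Each inner product is at most $b^2$, and the row sum of $M$ is at most $1$. Hence the indices $j\in J_0$ not joined to $i$ in $\mathcal C$ have total $M$-weight at most $140\omega$. Their $G$-weight is at most $1120\omega=\theta_1/2$.

At least $\theta n/(16t)$ of these indices $i$ have row sum at least $\theta_1$. Each contributes $\theta_1/2$ to the weight of $\mathcal C$. Both parts thus hold with $\Lambda=\max\{2t^2,32t/(\theta\theta_1)\}$. ∎

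### C.3 Proof of Lemma 6

Every experiment below starts with the preliminary experiment of Lemma 4. Let $\deg_i$ denote the row or column sum of $A$ at $i\in P\cup Q$. Choose scales

$$\rho_1\in(\tfrac12\sqrt s\lambda,\sqrt s\lambda],\qquad \rho_2\in[8p\rho_1,16p\rho_1),\qquad \rho_3\in[\tfrac14\lambda\ell^{-5},\tfrac12\lambda\ell^{-5}).$$

By (A2), all pairs in $P\times Q$ are $\rho_3$-separated.

**Step 1: measurements.** Independent unbiased rounding extends (A4) to vectors with entries in $[-1,1]$. The reading $B$ then has mean $u^\top Av$ and, when $\sum A_{ij}\le1$, sub-Gaussian norm at most $C$.

Taking $u$ to be uniform signs makes $Bu$ an unbiased estimate of $Av$. By Bernstein's inequality, the average of $n_0\ge\ell^2$ such estimates has error at most $C\ell\|a\|_2/\sqrt{n_0}$ in any fixed direction $a$, w.o.p. The same holds for $A^\top u$.

**Step 2: column sums.** Put $\Delta_j=\sum_v\pi_{jv}^{\rho_2}|w_{jv}|$, so that $\mathbb E\Delta_j\le2\rho_2$. Take one reading $B$ with $u=\mathbf 1$ and uniform signs $\xi$ on $Q$. By part 1 of Lemma 3, up to a negligible term,

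$$\mathbb E\sum_{j\in Q}\deg_j(\Delta_j-\mathbb E\Delta_j)=\mathbb E\Big[B\sum_{j\in Q}\xi_j(\mathbb E'\Delta_j-\mathbb E\Delta_j)\Big]\lesssim\rho_2\sqrt{d\mathcal G}.$$

If the left side is at least $\rho_2$, this experiment is efficient. We may therefore assume

$$\mathbb E\sum_{j\in Q}\deg_j\Delta_j\le4\rho_2.\tag{13}$$

**Step 3: the two cases.** After exchanging $P$ and $Q$ if necessary, the entries with $\deg_j\le\deg_i$ carry at least half the expected weight. We make this choice of names before Step 2.

Columns of degree below $1/(d\ell^C)$ carry total weight at most $2\ell^{-C}$. Splitting the other degrees dyadically gives deterministic $q\lesssim d$ and $\vartheta\gtrsim1$ with the following property. With probability at least $\vartheta$, the entries satisfying

$$\frac1{2q}<\deg_j\le\frac1q,\qquad \deg_j\le\deg_i\tag{14}$$

have total weight at least $\vartheta$.

Let $\Lambda$ be the constant of Lemma 5 for $n=4q$ and $\theta=3\vartheta^2/32$. Put $\eta=\vartheta/(4\Lambda)$, so $\eta\gtrsim1$. With $N_i=\{j\in Q:\deg_j\le4\deg_i\}$, define

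$$\mathcal K=\sum_{i\in P:\ \deg_i>0}\frac1{\deg_i}\sum_{j,j'\in N_i}A_{ij}A_{ij'}\,\mathbf 1\{j,j'\text{ are not }\rho_1\text{-separated}\}.$$

**Step 4: the case $\mathbb E\mathcal K\le\eta$.** Estimate all degrees to within $0.1/q$, and put

$$I=\{i\in P:\widehat{\deg}_i\ge0.4/q\},\qquad J=\{j\in Q:0.4/q\le\widehat{\deg}_j\le1.1/q\}.$$

Then $|J|\le4q$. For $i\in I$ we have $J\subseteq N_i$ and $\widehat{\deg}_i/\deg_i\in[2/3,4/3]$. Define a matrix on $J$ by

$$G_{jj'}=\frac q2\sum_{i\in I}\frac{A_{ij}A_{ij'}}{\widehat{\deg}_i}.$$

Its row sums are at most $1$.

To multiply $x$ by $G$, estimate $Ax$, divide its entries in $I$ by $\widehat{\deg}_i$, and estimate the product with $\frac q2A^\top$. The intermediate vector has entries at most $2\|x\|_\infty$. For $a\in\mathbb R^J$, Cauchy–Schwarz gives

$$\sum_{i\in I}\frac{(Aa)_i^2}{\widehat{\deg}_i^{\,2}}\le Cq\sum_{j\in J}\deg_j\,a_j^2\le C\|a\|_2^2.$$

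So each of the two errors is at most $Cq\ell\|a\|_2\|x\|_\infty/\sqrt{n_0}$ in direction $a$. A $\zeta$-accurate product therefore costs $\lesssim q^2$ probes.

Run the procedure of Lemma 5. Let $\mathcal M$ be a maximum matching among the $\rho_1$-separated pairs of $\mathcal C$.

With probability at least $\vartheta/2$, all estimates succeed, the entries in (14) have weight at least $\vartheta$, and $\mathcal K\le1/\Lambda$. On this event, Cauchy–Schwarz gives $\sum G_{jj'}\ge3q\vartheta^2/8=\theta n$. Hence $\mathcal C$ has weight at least $4q/\Lambda$. Pairs that are not separated have weight at most $q\mathcal K\le q/\Lambda$. The endpoints of $\mathcal M$ cover the remaining pairs, and each matched pair covers weight at most $4$. Thus $|\mathcal M|\ge3q/(4\Lambda)$ on this event, and $\mathbb E|\mathcal M|\gtrsim q$.

The triangle inequality gives $\sum G_{jj'}|w_{jj'}|\le\frac32q\sum A_{ij}|w_{ij}|$. By (2), part 1 of Lemma 5 and (A3),

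$$\mathbb E\sum_{\mathcal M}r'_{jj'}\le3\,\mathbb E\sum_{\mathcal M}|w_{jj'}|\lesssim qs\lambda.$$

Part 3 of Lemma 3, at scale $\rho_1$, now gives $16\mathcal G\ge\mathbb E|\mathcal M|-\ell^C\sqrt s\,q$. For large $C_*$ this yields $\mathcal G\gtrsim q$. The experiment uses $\lesssim q^2$ probes and $q\lesssim d$, so it is efficient.

**Step 5: the case $\mathbb E\mathcal K>\eta$.** Draw an independent sequence of uniform points $(v,u)\in V\times[0,1]$. Give $j$ the label $c(j)=v$ of the first point with $u\le\pi^{\rho_1}_{jv}$.

The label $c(j)$ has law $\pi_j^{\rho_1}$. Two indices receive the same label with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})$, which is at least $1/3$ if they are not $\rho_1$-separated. By Lemma 2, w.o.p. all indices with a common label satisfy $r_{jj'}\le2\rho_1$, and therefore

$$\pi_{jv}^{\rho_2}\le2\pi_{j'v}^{\rho_2}\quad\text{for all }v.\tag{15}$$

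Define

$$\bar A_{iv}=\sum_{j\in Q:\,c(j)=v}A_{ij},\qquad a_i=\max_v\sum_{j\in N_i:\,c(j)=v}A_{ij}.$$

For each row, the sum of the squared label weights within $N_i$ is at most $a_i\deg_i$. Hence $\mathbb E\sum_ia_i\ge\eta/3$. Rows with $a_i<\eta\deg_i/12$ or $a_i<\eta/(24d)$ contribute at most $\eta/6$ w.o.p. So there is a deterministic $\bar q\lesssim d$ for which

$$I^*=\{i\in P:\ 1/\bar q\le a_i<2/\bar q,\ \ a_i\ge\eta\deg_i/12\}$$

has $\mathbb E|I^*|\gtrsim\bar q$.

Estimate every $\bar A_{iv}$ to within $1/(4\bar q)$. To do so, draw independent signs $u_i$ and $\xi_v$, give column $j$ the sign $\xi_{c(j)}$, and average $Bu_i\xi_v$. This takes $\lesssim\bar q^2$ probes. Let $\mathcal M$ be a maximum matching among the pairs $(i,j)\in P\times Q$ for which the estimate of $\bar A_{i,c(j)}$ is at least $3/(4\bar q)$. These pairs have $\bar A_{i,c(j)}\ge1/(2\bar q)$, so $|\mathcal M|\le2\bar q$ w.o.p.

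We first show that $\mathcal M$ is large. Assign each $i\in I^*$ to a label attaining $a_i$, and suppose that $n_v$ rows are assigned to $v$. They send weight at least $n_v/\bar q$ to columns that have label $v$ and degree at most $96/(\eta\bar q)$. So at least $\eta n_v/96$ columns have label $v$, and each of them is eligible to be matched to each of these rows. It follows that $|\mathcal M|\ge\eta|I^*|/96$ w.o.p., and $\mathbb E|\mathcal M|\gtrsim\bar q$.

We next bound the new distances. For $(i,j)\in\mathcal M$, the triangle inequality and (2) give

$$r'_{ij}\le3\,\mathbb E'\sum_v\pi_{jv}^{\rho_2}|w_{iv}|+8\rho_2+\sum_v\pi_{jv}^{\rho_2}(r'_{jv}-8\rho_2)_+.$$

By (15), the first sum is at most $|w_{ij'}|+2\Delta_{j'}$ for every $j'$ with $c(j')=c(j)$. Averaging over these $j'$ with weights $A_{ij'}$ bounds it by

$$2\bar q\sum_{j'\in Q}A_{ij'}(|w_{ij'}|+2\Delta_{j'}).$$

Now sum over the matching, and apply (A3), (13) and part 2 of Lemma 3. We obtain

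$$\mathbb E\sum_{\mathcal M}r'_{ij}\lesssim\sqrt s\,\lambda(\bar q+\mathcal G).$$

Part 3 of Lemma 3, at scale $\rho_3$, gives $\mathbb E|\mathcal M|\le16\mathcal G+\ell^C\sqrt s(\bar q+\mathcal G)$. For large $C_*$ we conclude that $\mathcal G\gtrsim\bar q$, so the experiment is efficient. ∎

### C.4 Proof of Theorem 1

Fix $C_*$ as required by Lemmas 4 and 6. From now on, constants may depend on it.

**Step 1: a known prior.** In Algorithm 1, each experiment has at most $d^2\ell^C$ probes and gains at least $1/(d\ell^C)$ per probe. Since $0\le\Phi\le d\ell^C$, summing conditional expectations bounds the expected number of probes by $d^2\ell^{2C}$.

Take $n^*$ to be ten times this bound. By Markov's inequality, the final posterior is unresolved with probability at most $0.1$. Thus the final gap exceeds $1$ with probability at most $0.2$. By (3) and Markov's inequality, the output satisfies $f(\hat x)\le f^*+10$ with probability at least $0.7$. The algorithm always uses at most $n^*+d^2\ell^C$ probes. Let $T_0$ be the corresponding number of evaluations from Lemma 1.

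**Step 2: removing the prior.** Consider all randomized strategies with $T_0$ rounded evaluations. There are finitely many actions and countably many histories. Represent a strategy by its realization plan, which assigns to each history the product of the strategy's action probabilities along it. These plans form a convex set that is compact in the product topology.

In each model, the success probability is a linear function of the plan with summable coefficients, so it is continuous. Sion's theorem (1958) allows the maximum and infimum of a separately continuous bilinear payoff over two convex sets to be exchanged when the maximizing set is compact. Apply it to the plans and the finitely supported priors. By Step 1, a single strategy succeeds with probability at least $0.7$ in every model.

**Step 3: raising the confidence.** Run this strategy independently $K$ times, where $K\ge C\log(2/\delta)$ is even, and probe each output once. With probability at least $1-\delta/2$, at least half of the outputs are $10$-optimal and the absolute probe errors sum to at most $2K$. These statements follow from Hoeffding's inequality and from $\mathbb Ee^{|\xi|}\le2e^{1/2}$ for a probe error $\xi$.

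Keep the $K/2$ outputs with the lowest readings. Their average true value is at most $f^*+18$. By convexity, their mean $\bar x$ satisfies $\tilde f(\bar x)\le f^*+18$.

We round as in Zhang et al. (2021). One of the $d+1$ vertices in (3) for $\bar x$ is $18$-optimal. With $O(d\log(2d/\delta))$ probes, estimate all of their values to within $1$, with failure probability at most $\delta/2$. The vertex with the lowest estimate is $20$-optimal, and $20<\epsilon$. Lemma 1 and a return to the original units give the stated bound. ∎

### C.5 Proof of Corollary 1

Restrict $f$ to the uniform grid with $N=2+\lceil2K/\epsilon\rceil$ points per coordinate. The restriction satisfies Assumptions 1–3 with $L=\epsilon/2$, and its minimum is within $\epsilon/2$ of the continuous minimum. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 2

For $\theta\in\{\pm1\}^d$, use Gaussian noise of variance $\sigma^2$ and the objective

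$$f_\theta(x)=\frac{8\epsilon}d\sum_{i=1}^d\theta_i\,\frac{x_i-1}{N-1}.$$

These models satisfy Assumptions 1–3. Given the output $\hat x$, guess $\theta_i=1$ exactly when $\hat x_i\le(N+1)/2$. Each wrong guess costs at least $4\epsilon/d$ in the objective. So the expected fraction of wrong guesses of a PAC algorithm is at most $1/4+\delta\le0.35$.

Averaging over $i$ and $\theta$ gives two sign vectors that differ in one coordinate and whose error probabilities on that coordinate sum to at most $0.7$. Their transcript distributions have total variation distance at least $0.3$. By Pinsker's inequality, their relative entropy is at least $0.18$.

The two objectives differ everywhere by at most $16\epsilon/d$. The relative entropy of a stopped transcript is the expected sum of the relative entropies of its evaluations (Kaufmann et al., 2016). If the expected number of evaluations is at most $T$, we therefore have $0.18\le128\,T\epsilon^2/(d^2\sigma^2)$, which proves the claim. ∎
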